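# Depth in Place of Width: The NTK Spectrum of Narrow Gaussian-Activated Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimization of physics-informed neural networks (PINNs) is commonly studied through the minimum eigenvalue of the Neural Tangent Kernel (NTK). Known lower bounds on this eigenvalue require a layer whose width is polynomial in the number $N$ of training points. We show that Gaussian-activated networks can use depth instead. For arbitrary separated points, constant width and depth $N^{1+a}$ suffice for every $a>0$, as do logarithmic width and nearly linear depth. In this regime we determine the exponential growth rate of every eigenvalue of the full PINN kernel: at depth $L$, each constraint of differential order $j$ contributes an eigenvalue $\chi^{(j+1\pm\epsilon)L}$, with $\chi>1$ explicit. The result holds above a sharp threshold on the initialization.

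## 1 Introduction

A PINN approximates the solution of a partial differential equation (PDE) by fitting the equation and its boundary conditions at finitely many points (Raissi et al., 2019). The gradient of the resulting loss is bounded below in terms of the minimum eigenvalue of the empirical NTK. It is therefore useful to know which architectures make this eigenvalue large.

Saratchandran, Chng and Lucey (2024) study this question for the activation $e^{-t^2/s^2}$. Their main theorem states a lower bound $\Omega(\beta_k^4n_k^4/s^3)$ for the boundary block of the kernel, where layer $k$ has width $n_k\ge N$ and weight variance $\beta_k^2$. They assume random data with Lipschitz concentration and a bound on the Lipschitz constant of the network. They leave open a scaling law for the PDE residual.

We remove the wide layer and both assumptions, and we treat the entire kernel. The conclusion also needs a correction. At fixed depth the minimum eigenvalue is at most linear in each width, so the quartic law cannot hold as stated. Faster growth comes from depth, and we find its exponential rate.

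The paper makes three contributions:

1. We prove that the minimum eigenvalue grows exponentially with depth once the total number of neurons is nearly linear in $N$. The width may be a constant. At logarithmic width, the number of parameters is optimal up to logarithmic factors.
2. We give upper and lower bounds with matching exponential rates for every eigenvalue, for linear PDEs of any order. This provides a scaling law for the residual block. The bound on the minimum eigenvalue also covers semilinear PDEs.
3. We show that the required threshold on the initialization is sharp.

## 2 Related Work

**Minimum eigenvalue bounds:** Nguyen et al. (2021) treat ReLU networks with one layer of width $\widetilde\Omega(N)$. Montanari and Zhong (2022) reach nearly minimal overparameterization with two layers. Bombari et al. (2022) do so for smooth networks of fixed depth, under the condition $n_{L-2}n_{L-1}\gg N\log^8N$. These results concern high-dimensional random data. Karhadkar et al. (2024) allow separated spherical data in fixed dimension, for ReLU networks with a wide layer. All of these require one weight matrix with at least $N$ entries.

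**Kernels of PINNs:** Wang et al. (2022) derive the block kernel and identify an imbalance between its boundary and residual parts. Jin and Wu (2026) bound its extreme eigenvalues for infinitely wide two-layer networks with rectified power activations and the Poisson equation, leaving the deep case open. Lyu (2026) gives positivity criteria and training guarantees for wide two-layer PINNs with general linear constraints.

**Depth and chaos:** Our $\chi$ is the chaos parameter of Poole et al. (2016). Its value for the Gaussian activation can also be read from the kernel computed by Di Lillo et al. (2024). The closest precedent for our rate is Xiao et al. (2020), who find that the infinite-width regression NTK in the chaotic phase approaches a multiple of the identity of size $\chi^L$. Seleznova and Kutyniok (2022) study NTK fluctuations when depth and width are comparable. These works do not bound the minimum eigenvalue when $N$ exceeds the number of weights in a layer.

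Our proof borrows two ideas from stochastic dynamics. Propagating covectors forward with inverse Jacobians is the device behind the reduced Malliavin matrix (Hairer, 2011; see Gassiat and Suciu, 2024, for Malliavin matrices in optimization). Separating trajectories through negative moments goes back to Baxendale and Stroock (1988).

## 3 Gaussian Activations: The NTK at Large Depth

### 3.1 Basics on PINNs

Let $x_1,\dots,x_N$ lie in the unit ball of $\mathbb R^d$, with pairwise distances at least $\delta\in(0,1]$. At $x_i$ we impose a constraint on $\mathcal D_iu$, where $k_i\le k$, $H\ge1$ and

$$\mathcal D_i=\sum_{|\alpha|\le k_i}c_{i\alpha}\partial^\alpha,\qquad \max_{|\alpha|=k_i}|c_{i\alpha}|\ge 1/H,\qquad \max_\alpha|c_{i\alpha}|\le H.\tag{1}$$

At a Dirichlet boundary point $\mathcal D_i$ is the identity. At an interior point it is the PDE operator. The empirical NTK is

$$\mathbf K_{ij}=\langle\nabla_\theta\mathcal D_iu(x_i),\nabla_\theta\mathcal D_ju(x_j)\rangle.$$

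Its boundary and residual blocks are denoted $K_{uu}$ and $K_{rr}$. The case $k=0$ is ordinary regression.

The network has depth $L$, hidden width $n$ and activation $\phi_s(t)=e^{-t^2/s^2}$:

$$f_1=\phi_s(W_1x+b_1),\qquad f_l=\phi_s(W_lf_{l-1})\quad(2\le l<L),\qquad u=W_Lf_{L-1}.$$

All parameters are independent. The entries of $W_1,b_1$ are $\mathcal N(0,\beta^2)$ and the others are $\mathcal N(0,\beta^2/n)$.

### 3.2 Motivation

The following bound shows how much a wide layer can contribute.

**Proposition 3.1.** *Consider a Gaussian-activated network with arbitrary hidden widths $n_l$, scalar output, independent $\mathcal N(0,\beta_l^2)$ weights, and biases independent of the weights. Let $x_1$ be a boundary point, and put $m_0=\|x_1\|^2$ and $m_l=n_l$ for $l\ge1$. Then*

$$\mathbb E\,\lambda_{\min}(K_{uu})\le\sum_{l=1}^L(1+m_{l-1})\prod_{j=l}^{L-1}\frac{\beta_{j+1}^2n_j}{s^2}.$$

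The right side is affine in each width. By Markov's inequality, a lower bound of order $\beta_k^4n_k^4$ fails with probability tending to one as $n_k\to\infty$ with everything else fixed. It also fails for the equal-width network above at fixed depth, where it asserts order $n^2$ against an upper bound $O(n)$.

We therefore let the depth grow. In a narrow network each inner layer contributes a matrix of rank at most $n^2\ll N$ to $\mathbf K$, so a lower bound must combine many layers.

### 3.3 Main result

Define $\kappa$, $q_*>0$ and $\chi$ by

$$\kappa=\frac{\sqrt2\,\beta}{s},\qquad q_*\sqrt{1+2q_*}=\kappa^2,\qquad\chi=\frac{q_*^2}{1+2q_*}.$$

Then $\chi>1$ exactly when $\kappa>1+\sqrt2$. For He's scaling $\beta^2=2$, this reads $s<2(\sqrt2-1)\approx0.83$. That range contains the values $s=0.1$–$0.4$ used by Saratchandran et al. (2024).

**Theorem 3.2.** *Let $\kappa>1+\sqrt2$ and $\epsilon\in(0,1)$. There is a constant $C$, depending only on $s,\beta,\epsilon,k,H$, and also on $d$ if $k\ge1$, with the following property. Let $\eta\in(0,1)$ and $R=Nn/\eta$, and suppose that*

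$$n\ge C,\qquad L\ge C\Big[\log\frac2\delta+\Big(1+\frac Nn\Big)R^{C/n}\log^4R\Big].\tag{2}$$

*Then both statements below hold with probability at least $1-\eta$.*

*(a) For the given operators,*

$$\operatorname{diag}\big(\chi^{(k_i+1-\epsilon)L}\big)\preceq\mathbf K\preceq\operatorname{diag}\big(\chi^{(k_i+1+\epsilon)L}\big).$$

*(b) The bound $\lambda_{\min}(\mathbf K)\ge\chi^{(1-\epsilon)L}$ holds simultaneously for all choices of operators of order at most $k$ that satisfy the lower bound in (1). In particular, their coefficients may depend on the weights.*

If $k_1\le\dots\le k_N$, part (a) and the min-max principle place the $i$th smallest eigenvalue at $\chi^{(k_i+1\pm\epsilon)L}$. For Poisson's equation, all eigenvalues of $K_{uu}$ are $\chi^{(1\pm\epsilon)L}$ and all eigenvalues of $K_{rr}$ are $\chi^{(3\pm\epsilon)L}$. Part (b) applies to the viscous Burgers equation, whose kernel is built from the linearized operator and has the viscosity as its leading coefficient.

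To illustrate (2), take $\eta=1/N$ and $\delta\ge N^{-O(1)}$.

- **Constant width.** For every $a>0$, a width independent of $N$ and a depth $O(N^{1+a})$ suffice.
- **Logarithmic width.** With $n\asymp\log N$, depth $O(N\log^3N)$ suffices. This uses $O(N\log^5N)$ weights beyond the first layer. With fewer than $N$ parameters, $\mathbf K$ is singular.
- **Wide layers.** With $n\ge N$, depth $O(\log^4n)$ suffices. The minimum eigenvalue then grows faster than every power of $n$, including the fourth.

The threshold on $\kappa$ cannot be lowered.

**Proposition 3.3.** *Let $\kappa<1+\sqrt2$, so that $\chi<1$, and let $\epsilon\in(0,1)$. If $n\ge C$ and there are at least two Dirichlet points, then $\mathbb E\,\lambda_{\min}(\mathbf K)\le(nL)^C\chi^{(1-\epsilon)L}$.*

All proofs are in Appendix A.

## 4 Conclusion and Limitations

We found the exponential rate of the whole NTK spectrum of deep Gaussian-activated PINNs, at widths that need not grow with the number of points. The result concerns initialization and equal hidden widths. The eigenvalues are large because gradients grow with depth, and the factors $\chi^{\pm\epsilon L}$ leave room for a large condition number, so we make no claim about the convergence of training. At widths polynomial in $N$, our depth requirement is about $N/n$, while parameter counting only forces $N/n^2$. At width $\widetilde\Omega(\sqrt N)$, the result of Bombari et al. (2022) needs less depth for regression on high-dimensional random data.

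## A Appendix

### A.1 Notation and Assumptions

**Constants:** Positive constants $C,c$ have the dependence stated in Theorem 3.2 and may change between lines. We always take $n$ sufficiently large. Since $R\ge n$, constant factors can be absorbed into powers of $R$. Put

$$\gamma=\tfrac12\log\chi,\qquad\zeta=\frac{\epsilon|\gamma|}{4(2kd+k+1)}.$$

We assume $\gamma>0$, except in Lemma A.3(i) and Section A.6. The $L^p$ norm of a random vector is that of its Euclidean length.

**Rescaled network:** Let $\phi(t)=e^{-t^2/2}$, $y_0=\kappa(x,1)$ and $y_l=\kappa f_l/\sqrt n$. Then

$$y_l=\frac\kappa{\sqrt n}\phi(G_ly_{l-1}),\qquad u=\frac s{\sqrt2}G_Ly_{L-1},$$

where the $G_l$ are independent standard Gaussian matrices. Gradients in $G_l$ and in the original parameters differ by a factor $\beta$ or $\beta/\sqrt n$. On the unit ball, $\|y_l\|^2\le2\kappa^2$ and $y_l(x)\cdot y_l(x')\ge0$. For $l\ge1$ we have $\|y_l\|\le\kappa$.

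Let $\mathcal F_l$ be generated by $G_1,\dots,G_l$, and define the following functions of $x$:

$$J_l=\frac\kappa{\sqrt n}\operatorname{diag}\big(\phi'(G_ly_{l-1})\big)G_l,\qquad J_{b,a}=J_b\cdots J_{a+1},\qquad\psi_l=\frac{\partial u}{\partial y_l}.$$

Thus $\psi_{l-1}=J_l^T\psi_l$. Almost surely, $J_l(x_i)$ is invertible for $l\ge2$, and $Dy_l(x_i)$ is injective if $n>d$.

**Point functionals:** Let $\mathcal E$ be the span of the functionals $f\mapsto\partial^\alpha f(x_i)$ with $|\alpha|\le k$. Its dimension is $M\le CN$. For $\mu\in\mathcal E$, let $\mu_i$ be its part at $x_i$, and define $(\psi\mu)(f)=\mu(\psi f)$. For a smooth map $y$ into $\mathbb R^n$, set

$$\|\mu\|_y^2=\sum_i\sum_{\nu\in\mathbb N^n,\ |\nu|\le k}\mu_i\big((y-y(x_i))^\nu\big)^2.$$

This seminorm is a Euclidean norm if $k=0$ or if all $Dy(x_i)$ are injective. On $\mathcal E^n$ we sum the squares over the components.

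Call a function *$y$-tame* if near each $x_i$ it equals $F_i\circ y+O(\|x-x_i\|^{k+1})$, where the derivatives of $F_i$ of orders $0,\dots,k$ at $y(x_i)$ are bounded by $R^C$. Products of boundedly many tame functions are tame. If $\psi$ and the components of $\tilde y$ are $y$-tame, Taylor expansion of the $F_i$ gives

$$|\mu(\psi)|\le R^C\|\mu\|_y,\qquad\|\psi\mu\|_{\tilde y}\le R^C\|\mu\|_y.\tag{3}$$

**Standard estimates:** Let $g$ be a standard Gaussian vector and $Q$ a polynomial of degree $j\ge1$.

- **F1.** A square standard Gaussian matrix $G$ of size $m\le R$ satisfies $\|G\|\le R$ and $\|G^{-1}\|\le R^7$, except with probability $R^{-5}$. This follows from $\mathbb P(\|G\|>2\sqrt m+t)\le e^{-t^2/2}$ and $\mathbb P(\sigma_{\min}(G)\le t)\le Ct\sqrt m$ (Edelman, 1988).
- **F2.** $\mathbb P(|Q(g)|\le t\|Q(g)\|_{L^2})\le Cjt^{1/j}$, with $C$ absolute (Carbery and Wright, 2001).
- **F3.** Every coefficient of $Q$ of degree $j$ has modulus at most $\|Q(g)\|_{L^2}$. Indeed, it is also a coefficient in the monic Hermite basis, whose elements are orthogonal with norm at least one.

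### A.2 Proof of the main NTK theorem

The theorem follows from two results. The first measures the growth of derivatives at a single point.

**Lemma A.1.**

*(i) Let $1\le l\le L-2$, and let $\mathcal D$ be a fixed operator of order $j\le k$ satisfying (1). With probability at least $1-CR^{-3}$,*

$$|\mathcal D\psi_{l,1}(x_i)|\ge R^{-C}e^{-\gamma l}e^{(j+1-\epsilon/4)\gamma L}.$$

*(ii) $\mathbb E\,\mathbf K_{ii}\le(nL)^Ce^{2(k_i+1+\epsilon/4)\gamma L}$.*

The second limits cancellation between different points, at a cost independent of $L$. Let $\Gamma$ denote the bracket in (2), with a sufficiently large constant in its exponent.

**Theorem A.2.** *There is a deterministic $1\le l_1\le C\Gamma$ such that, if $L\ge l_1+2$, then with probability at least $1-CR^{-2}$,*

$$\|\psi_{l_1,1}\,\mu\|_{y_{l_1}}\le e^{C\Gamma}\|\nabla_\theta\mu(u)\|\qquad\text{for all }\mu\in\mathcal E.$$

**Proof of Theorem 3.2.** For $v\in\mathbb R^N$ put $\mu(f)=\sum_iv_i\mathcal D_if(x_i)$, so that $v^T\mathbf Kv=\|\nabla_\theta\mu(u)\|^2$. Write $\psi=\psi_{l_1,1}$ and $y=y_{l_1}$.

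For (a), keep only the terms $\nu=0$ in Theorem A.2 and apply Lemma A.1(i) at each point:

$$v^T\mathbf Kv\ge e^{-C\Gamma}\sum_iv_i^2\big(\mathcal D_i\psi(x_i)\big)^2\ge e^{-C\Gamma}\sum_iv_i^2\chi^{(k_i+1-\epsilon/4)L}.$$

In the other direction, $\mathbf K\preceq N\operatorname{diag}(\mathbf K_{ii})$. By Markov's inequality, $\mathbf K_{ii}\le R^3\,\mathbb E\mathbf K_{ii}$ for all $i$, except with probability $R^{-2}$. Now use Lemma A.1(ii). When the constant in (2) is large, $e^{C\Gamma}L^C\le\chi^{\epsilon L/2}$, and (a) follows.

For (b), choose $|\alpha|=k_i$ with $|c_{i\alpha}|\ge1/H$. If $k\ge1$, Lemma A.3(iii) below gives a left inverse $B$ of $Dy(x_i)$ with $\|B\|\le R^C$. Let $f=(B(y-y(x_i)))^\alpha$ near $x_i$, read as $1$ if $\alpha=0$, and let $f=0$ near the other points. This function is $y$-tame, and it equals $(x-x_i)^\alpha+O(\|x-x_i\|^{k_i+1})$ near $x_i$. By (3),

$$\alpha!\,|c_{i\alpha}v_i\psi(x_i)|=|(\psi\mu)(f)|\le R^C\|\psi\mu\|_y.$$

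Apply Theorem A.2, and Lemma A.1(i) with the identity operator. We obtain $v^T\mathbf Kv\ge e^{-C\Gamma}\chi^{(1-\epsilon/4)L}\|v\|^2$, on an event that does not depend on the operators.

The total failure probability is at most $CR^{-2}\le\eta$. ∎

### A.3 Preliminary lemmas

**Lemma A.3.** *There is $c_0\in(0,1)$ such that the following hold with $p=c_0n$, at fixed points of the unit ball.*

*(i) For any $\kappa>0$ with $\gamma\ne0$, we have $\|1/\|y_l\|\|_{L^p}\le C$. If $0\le a\le b$, $\xi$ is $\mathcal F_a$-measurable, $\omega$ is a fixed unit vector and $1\le p'\le p$, then*

$$\|J_{b,a}\xi\|_{L^{p'}}\le Ce^{(\gamma+\zeta)(b-a)}\|\xi\|_{L^{p'}},\qquad\big\|1/\|J_{b,a}\omega\|\big\|_{L^p}\le Ce^{-(\gamma-\zeta)(b-a)}.$$

*(ii) For $i\ne j$ and $l\ge l_0:=\lceil2\gamma^{-1}\log(2/\delta)\rceil$, we have $\big\|1/\|y_l(x_i)-y_l(x_j)\|\big\|_{L^p}\le C$.*

*(iii) If $k\ge1$, then $\sigma_{\min}(Dy_l)\ge R^{-C}e^{(\gamma-2d\zeta)l}$, except with probability $2R^{-3}$.*

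**Proof.** We treat two kinds of nonzero sequence together. A *tangent* sequence has $\xi_{l+1}=J_{l+1}\xi_l$, and we set $y_l'=y_l$. A *difference* sequence has $\xi_l=y_l'-y_l$, where $y_l'=y_l(x')$. Put $r_l=\|\xi_{l+1}\|/\|\xi_l\|$ and $S_l=\|y_l\|\|\xi_l\|$.

*Step 1: one layer.* Condition on $\mathcal F_l$. Let $g_a$ be the rows of $G_{l+1}$ and $\omega=\xi_l/\|\xi_l\|$. Then $r_l^2=\frac{\kappa^2}n\sum_aX_a^2$, where in the two cases

$$X_a=\phi'(g_a\cdot y_l)\,g_a\cdot\omega\qquad\text{or}\qquad X_a=\frac{\phi(g_a\cdot y_l')-\phi(g_a\cdot y_l)}{\|\xi_l\|}.$$

In both cases the mean value theorem gives

$$\tfrac12|g_a\cdot\omega|\,|g_a\cdot(y_l+y_l')|\,\phi(g_a\cdot y_l)\phi(g_a\cdot y_l')\le|X_a|\le|g_a\cdot\omega|.$$

Let $Y_a=\phi(g_a\cdot y_l)|X_a|/\|y_l\|$. Since $\|y_l+y_l'\|\ge\|y_l\|$, Hölder's inequality gives $\mathbb EY_a^{-c_1}\le C$ for a small $c_1>0$. The AM–GM inequality gives

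$$S_{l+1}/S_l\ge\kappa^2\prod_aY_a^{1/n},\qquad\|y_{l+1}\|\ge\kappa\prod_a\phi(g_a\cdot y_l)^{1/n}.$$

By independence of the rows, and the upper bound on $|X_a|$,

$$S_l/S_{l+1},\quad1/\|y_{l+1}\|,\quad r_l\qquad\text{have conditional }L^{c_1n}\text{ norm at most }C_0.\tag{4}$$

In particular, each exceeds $eC_0$ with probability at most $e^{-c_1n}$.

*Step 2: a block of layers.* Let $q_l=\|y_l\|^2$, and let $\rho_l$ be the cosine of the angle between $y_l$ and $\xi_l$. Given $\mathcal F_l$, each of $q_{l+1}$, $r_l^2$ and $r_l\rho_{l+1}\sqrt{q_{l+1}}$ is an average of $n$ independent, uniformly subexponential variables. Write $q=q_l$, $\rho=\rho_l$ and $t=1+2q$. For a tangent sequence, Gaussian integration gives the respective means

$$\kappa^2t^{-1/2},\qquad\kappa^2qt^{-3/2}(1-\rho^2+3\rho^2/t),\qquad-\kappa^2\rho\sqrt q\,t^{-3/2}.\tag{5}$$

For a difference sequence the means differ from these by $O(\|\xi_l\|)$, because $\phi''$ is bounded.

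Replacing the averages by (5) defines a deterministic recursion with

$$q_+=\kappa^2t^{-1/2},\qquad\rho_+^2=\frac{\rho^2}{t(1-\rho^2)+3\rho^2}\le\frac{\rho^2}{\min(t,3)}.$$

The first map is a $\frac12$-contraction in $\log q$. Hence orbits starting in $[(eC_0)^{-2},\kappa^2]\times[-1,1]$ converge uniformly to $(q_*,0)$. Along them, $r$ stays in a compact subset of $(0,\infty)$ and converges uniformly to $\sqrt\chi=e^\gamma$.

Fix a large block length $m$. By (4), except with probability $3e^{-c_1n}$, the first step of a block lands in this rectangle and has $r_l\le eC_0$ and $S_l/S_{l+1}\le eC_0$. By Bernstein's inequality, the averages in the next $m-1$ steps lie within any fixed tolerance of (5), except with probability $e^{-cn}$. This also holds for differences with $\|\xi_l\|\le\Delta_0$, for a small enough constant $\Delta_0$. Indeed, by (4), they stay below $(eC_0)^m\Delta_0$ during the block, outside an exponentially unlikely event.

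Choose $m$ first and then the tolerance. Uniform continuity over finitely many steps gives

$$\|\xi_{l+m}\|\le e^{(\gamma+\zeta/2)m}\|\xi_l\|,\qquad S_{l+m}\ge e^{(\gamma-\zeta/2)m}S_l,$$

except with conditional probability $e^{-cn}$.

If $2p\le c_1n$, then by Cauchy–Schwarz and (4) the exceptional event contributes at most $C_0^{pm}e^{-cn/2}$ to the $p$th moments of $\|\xi_{l+m}\|/\|\xi_l\|$ and $S_l/S_{l+m}$. For small $c_0$ and large $n$, their conditional $L^p$ norms are therefore at most $e^{(\gamma+\zeta)m}$ and $e^{-(\gamma-\zeta)m}$, respectively.

*Step 3: iteration.* Chaining blocks, and using (4) for the leftover steps and for $1/\|y_a\|$, proves (i).

For (ii), split according to whether $\|\xi_l\|\le\Delta_0$. Since $\zeta\le\gamma/2$,

$$\|1/S_{l+m}\|_{L^p}\le e^{-\gamma m/2}\|1/S_l\|_{L^p}+C_0^m\Delta_0^{-1}\big\|1/\|y_l\|\big\|_{L^p}.$$

As $S_0\ge\kappa^2\delta$, this gives $\|1/S_l\|_{L^p}\le C(1+e^{-\gamma l/2}/\delta)$, and (ii) follows.

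For (iii), put $Y=Dy_l$. Computing the volume of $\{\omega:\|Y\omega\|\le1\}$ in polar coordinates gives, for the normalized measure on the sphere,

$$\int_{S^{d-1}}\|Y\omega\|^{-d}\,d\omega=\det(Y^TY)^{-1/2}\ge\frac1{\sigma_{\min}(Y)\|Y\|^{d-1}}.$$

By (i) and Markov's inequality, except with probability $2R^{-3}$, the integral is at most $R^Ce^{-d(\gamma-\zeta)l}$ and $\|Y\|\le R^Ce^{(\gamma+\zeta)l}$. ∎

The next lemma shows that a random neuron detects any fixed functional with constant probability.

**Lemma A.4.** *Let $y$ be a fixed smooth map into $\mathbb R^n$ and put $w_i=y(x_i)$. Suppose that $\|w_i\|\le2\kappa$ and that the $2N$ points $\pm w_i$ are $\Delta$-separated, where $1/R\le\Delta\le1$. Then, for every $\mu\in\mathcal E$ and a standard Gaussian $g$,*

$$\mathbb P\Big(|\mu(\phi(g\cdot y))|<e^{-C\Delta^{-2}\log^3R}\,\|\mu\|_y\Big)\le\frac16.$$

**Proof.** We may assume $\|\mu\|_y=1$. Choose $i$ and $|\nu|\le k$ with $|\mu_i((y-w_i)^\nu)|\ge R^{-C}$.

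*Step 1: a large even moment.* Let $h=\lceil C_2\Delta^{-2}\log R\rceil\le R^3$ and

$$b(w)=\Big(1-\frac{\|w-w_i\|^2}{16\kappa^2}\Big)^h.$$

Let $Q_0$ be $b$ times the degree-$k$ Taylor polynomial of $(w-w_i)^\nu/b(w)$ at $w_i$. Then $Q_0$ agrees with $(w-w_i)^\nu$ to order $k$ at $w_i$. At the other $2N-1$ points, its derivatives of order at most $k$ are bounded by $R^Ce^{-ch\Delta^2}$, with $C,c$ independent of $C_2$.

For large $C_2$, the even polynomial $Q(w)=Q_0(w)+Q_0(-w)$ thus satisfies $|\mu(Q\circ y)|\ge R^{-C}$. Its degree is at most $3h$, and the moduli of its coefficients sum to at most $R^{Ch}$. Hence some monomial of even degree $j=|\alpha|\le3h$ satisfies $|\mu(y^\alpha)|\ge R^{-Ch}$.

*Step 2: restriction to a ray.* Consider the entire function $F_g(z)=\mu(\phi(z\,g\cdot y))$. Its $j$th Taylor coefficient at zero is a homogeneous polynomial in $g$, in which $g^\alpha$ has coefficient $\phi^{(j)}(0)\mu(y^\alpha)/\alpha!$. Here $|\phi^{(j)}(0)|\ge1$ because $j$ is even.

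By F2 and F3, or trivially if $j=0$, this Taylor coefficient has modulus at least $R^{-Ch}$, except with probability $1/80$. Outside another event of probability $1/80$, we have $\|g\|\le R$ and $\max_i|g\cdot w_i|\le C\sqrt{\log R}$. For such $g$, Cauchy's estimate and (3) give

$$\max_{|z|\le1}|F_g(z)|\ge R^{-Ch},\qquad\max_{|z|\le8}|F_g(z)|\le R^C.$$

*Step 3: a Remez-type estimate.* Let $\tau=1/(40n)$. A set $E\subset[1,2]$ of measure at least $\tau$ contains, for every $m$, points $t_1<\dots<t_m$ with gaps at least $\tau/m$. Interpolate $F_g$ at these points. On $|z|\le1$, the moduli of the Lagrange polynomials sum to at most

$$\sum_{a=1}^m\frac{(3m/\tau)^{m-1}}{(a-1)!\,(m-a)!}\le(6e/\tau)^m.$$

Hermite's remainder formula on the circle of radius $8$ then gives

$$R^{-Ch}\le(6e/\tau)^m\sup_E|F_g|+2^{1-m}R^C.$$

Taking $m$ to be a large multiple of $h\log R$ yields $\sup_E|F_g|>\vartheta:=e^{-Ch\log^2R}$. Thus $\{t\in[1,2]:|F_g(t)|<\vartheta\}$ has measure less than $\tau$.

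For an independent $t$, uniform on $[1,1+1/n]$, it follows that $\mathbb P(|F_g(t)|<\vartheta)\le1/20$. The density of $tg$ is everywhere at least $e^{-1}$ times that of $g$. Therefore $\mathbb P(|F_g(1)|<\vartheta)\le e/20<1/6$. ∎

### A.4 Proof of Lemma A.1

(i) Put $y=y_{L-2}$ and $\xi=J_{L-2,l}\mathbf e_1$. Let $g_b$ be the rows of $G_{L-1}$ and $w_b$ the entries of $G_L$. Then

$$\psi_{l,1}=\frac\beta{\sqrt n}\sum_bw_b\,\phi'(g_b\cdot y)\,g_b\cdot\xi.$$

Condition on $\mathcal F_{L-2}$. Each $\phi^{(r)}(t)$ is $\phi(t)$ times a polynomial with leading term $(-t)^r$. Hence

$$\mathcal D\big[\phi'(g\cdot y)\,g\cdot\xi\big](x_i)=\phi(g\cdot y(x_i))\,Q(g),$$

where $Q$ has degree at most $2j+2$. With all functions evaluated at $x_i$, its part of degree $2j+2$ is

$$(-g\cdot y)^{j+1}\,(g\cdot\xi)\,A(Dy^Tg).$$

Here $A(\omega)=\sum_{|\alpha|=j}c_\alpha\omega^\alpha$ is the principal symbol of $\mathcal D$.

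On the unit ball, the three factors have suprema $\|y\|^{j+1}$, $\|\xi\|$ and at least $c\,\sigma_{\min}(Dy)^j$, the last read as $c$ if $j=0$. The supremum of their product is at least a constant times the product of their suprema. To see this, restrict to the span of three maximizers and use compactness for polynomials of bounded degree in three variables.

There are at most $n^{2j+2}$ top-degree coefficients. So F3, Lemma A.3 and Markov's inequality give, except with probability $CR^{-3}$,

$$\|Q(g)\|_{L^2}\ge R^{-C}\|y\|^{j+1}\|\xi\|\,\sigma_{\min}(Dy)^j\ge R^{-C}e^{-\gamma l}e^{((j+1)\gamma-(2jd+1)\zeta)L}.$$

By F2 and a Gaussian tail bound, $|\phi(g_1\cdot y)Q(g_1)|\ge R^{-C}\|Q(g)\|_{L^2}$, except with probability $CR^{-3}$. Finally, given $\mathcal F_{L-1}$, the variable $\mathcal D\psi_{l,1}(x_i)$ is Gaussian with standard deviation at least $\beta n^{-1/2}|\phi(g_1\cdot y)Q(g_1)|$. Its modulus is at least $R^{-3}$ times its standard deviation, except with probability $R^{-3}$. Since $(2jd+1)\zeta\le\epsilon\gamma/4$, this proves (i).

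(ii) Fix a layer $j<L$ and a neuron $a$. Add a variable $\tau$ to the pre-activation $(G_jy_{j-1})_a$, and call the resulting pre-activations $z_l$. All derivatives below are taken at $\tau=0$. For a nonzero multi-index $\alpha$ in $(x,\tau)$, the chain rule gives

$$\partial^\alpha y_l=J_l\partial^\alpha y_{l-1}+E_l,\qquad\text{so}\qquad\partial^\alpha y_l=J_{l,0}\partial^\alpha y_0+\sum_{b\le l}J_{l,b}E_b.\tag{6}$$

The vector $E_l$ is $\mathcal F_l$-measurable. If $|\alpha|=1$, it is bounded, and it vanishes unless $l=j$ and $\partial^\alpha=\partial_\tau$. Otherwise,

$$\|E_l\|\le C\sum\prod_t\|\partial^{\alpha_t}z_l\|,$$

where the sum runs over decompositions of $\alpha$ into at least two nonzero multi-indices. Also, for $1\le p'\le p$,

$$\|\partial^\alpha z_l\|_{L^{p'}}\le C\sqrt n\,\|\partial^\alpha y_{l-1}\|_{L^{p'}}+\mathbf 1_{\{l=j,\ \partial^\alpha=\partial_\tau\}}.$$

Induction on $|\alpha|\le k+1$, using Hölder's inequality and Lemma A.3(i) in (6), yields

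$$\|\partial^\alpha y_l\|_{L^{p/|\alpha|}}\le(nL)^Ce^{|\alpha|(\gamma+\zeta)l}.$$

The same bound holds for $\partial^\alpha u$ with $l=L$. The gradient of $u$ in row $a$ of $G_j$ is $(\partial_\tau u)\,y_{j-1}$, and its gradient in $G_L$ is a multiple of $y_{L-1}$. Apply $\mathcal D_i$, use Leibniz's rule and Hölder's inequality with $p\ge2(k+1)$, and sum over neurons. This gives $\mathbb E\mathbf K_{ii}\le(nL)^Ce^{2(k_i+1)(\gamma+\zeta)L}$, which implies (ii). ∎

### A.5 Proof of Theorem A.2

For $\mu\in\mathcal E$, define the backpropagated functionals $P_l=(\psi_{l,a}\mu)_{a\le n}\in\mathcal E^n$. They depend on the later layers. However, for $l\ge2$ they obey the recursion $P_l=J_l^{-T}P_{l-1}$, whose coefficients are $\mathcal F_l$-measurable. We follow all solutions of this recursion, and show that each layer detects a fixed proportion of the directions that earlier layers missed.

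Fix $2\le l\le L-2$. Write $y=y_{l-1}$, and let $g_a$ be the rows of $G_l$. For $P\in\mathcal E^n$ define

$$U_aP=\frac{(G_l^{-T}P)_a}{\phi'(g_a\cdot y)}\in\mathcal E,\qquad(\Lambda_lP)_{ab}=(U_aP)\big(\phi(g_b\cdot y)\big).$$

We regard $\Lambda_l$ as a map from $(\mathcal E^n,\|\cdot\|_y)$ to matrices with the Frobenius norm. Since $(\Lambda_lP_{l-1})_{ab}=\mu(\psi_{l,a}y_{l,b})$, the chain rule gives

$$\Lambda_lP_{l-1}=G_{l+1}^T\nabla_{G_{l+1}}\mu(u).\tag{7}$$

Let $\mathcal S_l$ be the event that the points $\pm y_l(x_i)$ are $\Delta_1$-separated, where $\Delta_1=cR^{-6/p}\ge2/R$. We have $\|y_l(x_i)+y_l(x_j)\|\ge\|y_l(x_i)\|$. Lemma A.3 and Markov's inequality therefore give $\mathbb P(\mathcal S_l^c)\le R^{-4}$ for $l\ge l_0$.

Let $\mathcal R_l$ be the event that $G_l$ satisfies the bounds in F1 and

$$R^{-8}\le|g_a\cdot y(x_i)|\le C\sqrt{\log R}\qquad\text{for all }a,i.$$

On $\mathcal S_{l-1}$, its conditional failure probability is at most $R^{-4}$. On $\mathcal R_l$, the functions $1/\phi'(g_a\cdot y)$ and the components of $y_l$ are $y$-tame. By (3),

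$$\|\Lambda_lP\|\le R^C\|P\|_{y_{l-1}},\qquad\|J_l^{-T}P\|_{y_l}\le R^C\|P\|_{y_{l-1}}.\tag{8}$$

**Lemma A.5.** *Let $V\subset\mathcal E^n$ be an $\mathcal F_{l-1}$-measurable subspace, and let $D=CR^{C/n}\log^3R$. On $\mathcal S_{l-1}$, the conditional expectation, given $\mathcal F_{l-1}$, of the number of singular values of $\Lambda_l|_V$ that are at least $e^{-D}$ is at least*

$$c\min(1,n/N)\dim V.$$

**Proof.** Condition on $\mathcal F_{l-1}$. Put $m=\lfloor n/2\rfloor$, $A=\{m+1,\dots,n\}$ and $S=\operatorname{span}(g_1,\dots,g_m)$. We first reveal $S$ and the rows $g_a$ with $a\in A$. For $a\in A$, column $a$ of $G_l^{-1}$ is the unique vector orthogonal to $S$ whose inner product with $g_{a'}$ is $\mathbf 1_{\{a=a'\}}$ for all $a'\in A$. Thus the maps $U_a$, $a\in A$, are now known.

*Step 1: a favorable event.* We claim that the revealed data have the following properties with probability at least $1/4$.

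- **E1.** We have $\|g_a\|\le R$ for $a\in A$. Also, the map $P\mapsto((G_l^{-T}P)_a)_{a\in A}$ has least singular value at least $1/(2R)$ on a subspace $W\subset V$ with $\dim W\ge\frac12\dim V$.
- **E2.** The projected points $\pm\Pi_Sy(x_i)$ are $\Delta$-separated, with $\Delta=cR^{-C/n}\ge1/R$. Also, $\|\Pi_S\xi\|\ge R^{-8}\|\xi\|$ on each space $T_i=\operatorname{span}\{\partial^\alpha y(x_i):1\le|\alpha|\le k\}$.

Suppose $\|G_l\|\le R$, so that $\|G_l^{-T}P\|_y\ge\|P\|_y/R$. Then E1 holds for $A$ or for $A'=\{1,\dots,n-m\}$. Otherwise, each of the two maps would have norm below $1/(2R)$ on a subspace of dimension greater than $\frac12\dim V$. A nonzero common vector would give a contradiction, since $A\cup A'=\{1,\dots,n\}$. Exchangeability of the rows now gives $\mathbb P(\mathrm{E1})\ge0.4$.

The subspace $S$ is uniformly distributed. For fixed $\xi\neq0$, the ratio $\|\Pi_S\xi\|^2/\|\xi\|^2$ has the $\operatorname{Beta}(m/2,(n-m)/2)$ law, so $\mathbb P(\|\Pi_S\xi\|\le t\|\xi\|)\le(Ct)^m$. Take $t=cR^{-3/m}$ and a union bound over pairs of points.

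Next, $\Pi_S|_{T_i}$ has, in law, the singular values of the first $m$ rows of $Z(Z^TZ)^{-1/2}$, where $Z$ is an $n\times\dim T_i$ standard Gaussian matrix. Here $\dim T_i\le C\le m$. Apply F1 to the top square block of $Z$, and use $\|Z\|\le R$. A union bound over $i$ gives $\mathbb P(\mathrm{E2})\ge0.9$, which proves the claim. We work on E1 and E2 in Steps 2 and 3.

*Step 2: the law of the next row.* Reveal $g_b$ successively for $b\le n/4$. Put

$$S'=\operatorname{span}(g_1,\dots,g_{b-1}),\qquad S''=S\cap(S')^\perp.$$

Given everything revealed before $g_b$, we can write $g_b=g'+\varrho\omega$ with three independent parts:

- $g'$ is standard Gaussian in $S'$;
- $\varrho^2$ is chi-squared with $m_1=n-b+1$ degrees of freedom;
- $\omega$ is uniform on the unit sphere of $S''$, which has dimension $m_2=m-b+1$.

Indeed, before conditioning on $S$ this holds with $(S')^\perp$ in place of $S''$. The space $S$ depends on $g_b$ only through $\omega$, and the joint law of $(\omega,S)$ is invariant under rotations of $(S')^\perp$.

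Let $\lambda^2=m_1/m_2\in[1,4]$. Compare the density of $\varrho^2$ with that of $\lambda^2$ times a chi-squared variable with $m_2$ degrees of freedom. These are Gamma densities with a common mean, and their ratio is largest at that mean. Stirling's formula bounds it there by $\lambda e^{1/(6m_2)}\le3$. Hence the conditional law of $g_b$ is at most three times the law of $\Xi g$, where $g$ is standard Gaussian in $\mathbb R^n$ and

$$\Xi=\Pi_{S'}+\lambda\Pi_{S''}.$$

We have $\|\Xi\|\le2$ and $\|\Xi\xi\|\ge\|\Pi_S\xi\|$, so Lemma A.4 applies to the map $\Xi y$. By E2, $\Xi|_{T_i}$ has a left inverse $B_i$ of norm at most $R^8$, and

$$y=y(x_i)+B_i\big(\Xi y-\Xi y(x_i)\big)+O(\|x-x_i\|^{k+1}).$$

Thus $\|\mu'\|_y\le R^C\|\mu'\|_{\Xi y}$ for all $\mu'\in\mathcal E$, by (3). Consequently, every $\mu'$ chosen before $g_b$ is revealed satisfies, with conditional probability at least $1/2$,

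$$|\mu'(\phi(g_b\cdot y))|\ge e^{-C\Delta^{-2}\log^3R}\|\mu'\|_y.\tag{9}$$

*Step 3: elimination.* For $a\in A$, the function $\phi'(g_a\cdot y)$ is $y$-tame. By E1 and (3), every unit vector $P\in W$ therefore has an index $a\in A$ with $\|U_aP\|_y\ge R^{-C}$.

Before revealing $g_b$, choose pairs $(P^{(t)},a_t)$ of this kind, subject to

$$U_{a_{t'}}P^{(t)}=0\qquad\text{for }t'<t.$$

Each such condition has codimension at most $M$, so we can choose $\lceil\dim W/M\rceil$ pairs. Now reveal $g_b$. Keep the pairs for which (9) holds with $\mu'=U_{a_t}P^{(t)}$. Replace $W$ by the common kernel, within $W$, of the functionals $P\mapsto(\Lambda_lP)_{a_tb}$ of the kept pairs. Then continue with $b+1$.

Each kept functional vanishes on all later kept vectors. On its own vector it has modulus at least $e^{-D_0}$, where $D_0=C\Delta^{-2}\log^3R$. In each round, $\dim W$ therefore falls by exactly the number of kept pairs, which is at least $\dim W/(2M)$ in conditional expectation.

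Let $r\le\min(n^2,\dim V)$ be the total number of kept pairs, with $r=0$ if E1 or E2 fails. Then

$$\mathbb Er\ge\frac{\dim V}8\Big(1-\Big(1-\frac1{2M}\Big)^{\lfloor n/4\rfloor}\Big)\ge c\min(1,n/N)\dim V.$$

The event $\mathcal R_l^c$ contributes at most $R^{-4}\dim V$. So the same bound holds for $\mathbb E[r\mathbf 1_{\mathcal R_l}]$, with a smaller $c$.

*Step 4: singular values.* Suppose $r\ge1$. Evaluating the kept functionals on the kept vectors gives a triangular $r\times r$ matrix $\Theta$ with $|\det\Theta|\ge e^{-D_0r}$. On $\mathcal R_l$, (8) gives $\|\Theta\|\le R^C$. The determinant is the product of the singular values up to sign, so at least $r/2$ of them are at least $e^{-2D_0}R^{-C}$.

The matrix $\Theta$ is $\Lambda_l|_V$ composed with a coordinate projection on one side and a map of norm at most $\sqrt r\le n$ on the other. Hence $\Lambda_l|_V$ has at least $r/2$ singular values that are at least $e^{-D}$. ∎

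**Proof of Theorem A.2.** Let

$$T=\lceil C(1+N/n)\log R\rceil\le R^2,\qquad l_1=l_0+T.$$

Start from $V_{l_0}=\mathcal E^n$. Given $V_{l-1}$, let $V'_{l-1}$ be spanned by the right singular vectors of $\Lambda_l|_{V_{l-1}}$ with singular value below $e^{-D}$, including the kernel. Put $V_l=J_l^{-T}V'_{l-1}$. This subspace is $\mathcal F_l$-measurable and does not depend on $\mu$. Iterating Lemma A.5 gives

$$\mathbb E\Big[\dim V_{l_1}\prod_{l=l_0}^{l_1-1}\mathbf 1_{\mathcal S_l}\Big]\le nM\,e^{-cT\min(1,n/N)}\le R^{-2}.$$

So, except with probability $CR^{-2}$, we have $V_{l_1}=\{0\}$, all events $\mathcal R_l$ with $l_0<l\le l_1$ hold, and $\|G_{l_1+1}\|\le R$.

On this event take any $\mu\in\mathcal E$. Let $d_l$ be the distance from $P_l$ to $V_l$ in $\|\cdot\|_{y_l}$, so that $d_{l_0}=0$. Let $P$ be the point of $V_{l-1}$ nearest to $P_{l-1}$. By the definition of $V'_{l-1}$, and then by (7) and (8),

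$$\operatorname{dist}(P,V'_{l-1})\le e^D\|\Lambda_lP\|\le e^DR^C\big(\|\nabla_\theta\mu(u)\|+d_{l-1}\big).$$

The triangle inequality and the second bound in (8) give

$$d_l\le e^DR^C\big(\|\nabla_\theta\mu(u)\|+d_{l-1}\big).$$

Since $V_{l_1}=\{0\}$, we conclude that

$$\|\psi_{l_1,1}\mu\|_{y_{l_1}}\le\|P_{l_1}\|_{y_{l_1}}=d_{l_1}\le(2e^DR^C)^T\|\nabla_\theta\mu(u)\|\le e^{C\Gamma}\|\nabla_\theta\mu(u)\|.$$

This proves the theorem. ∎

### A.6 Proofs of Propositions 3.1 and 3.3

**Proof of Proposition 3.1.** Let $z_l$ be the pre-activations of the original network at $x_1$. Propagate a unit perturbation of $z_{l,a}$ forward. Since $|\phi_s'|\le1/s$, passing from layer $j$ to layer $j+1$ multiplies its expected squared norm by at most $\beta_{j+1}^2n_{j+1}/s^2$. Summing over $a$ and using $n_L=1$ gives

$$\mathbb E\|\partial u/\partial z_l\|^2\le\prod_{j=l}^{L-1}\beta_{j+1}^2n_j/s^2.$$

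The weights and bias of layer $l$ contribute at most $(1+m_{l-1})\|\partial u/\partial z_l\|^2$ to $(K_{uu})_{11}$. Sum over $l$ and use $\lambda_{\min}(K_{uu})\le(K_{uu})_{11}$. ∎

**Proof of Proposition 3.3.** Put $\gamma'=\gamma+\zeta\le(1-\epsilon)\gamma<0$. Use the notation of (6), and let $\partial_\omega$ be a unit directional derivative in $x$. Lemma A.3(i) gives

$$\|\partial_\omega y_l\|_{L^p}\le Ce^{\gamma'l},\qquad\|\partial_\tau y_l\|_{L^p}\le Ce^{\gamma'(l-j)}\mathbf 1_{\{l\ge j\}}.$$

For the mixed derivative $\partial_\omega\partial_\tau$, we therefore have $\|E_l\|_{L^{p/2}}\le Cne^{\gamma'l}$. By (6), $\|\partial_\omega\partial_\tau y_l\|_{L^{p/2}}\le CnLe^{\gamma'l}$. Both terms of

$$\partial_\omega\big((\partial_\tau u)y_{j-1}\big)=(\partial_\omega\partial_\tau u)\,y_{j-1}+(\partial_\tau u)\,\partial_\omega y_{j-1}$$

thus have $L^2$ norm at most $(nL)^Ce^{\gamma'L}$, and so does $\partial_\omega y_{L-1}$. Hence $\|\partial_\omega\nabla_\theta u\|_{L^2}\le(nL)^Ce^{\gamma'L}$ at every point of the unit ball. Integrating along the segment between two Dirichlet points $x,x'$ gives

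$$\mathbb E\,\lambda_{\min}(\mathbf K)\le\tfrac12\,\mathbb E\|\nabla_\theta u(x)-\nabla_\theta u(x')\|^2\le(nL)^C\chi^{(1-\epsilon)L},$$

as claimed. ∎
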